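# Nondegeneracy, differentiability, and error bounds over hyperbolicity cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sznajder and Gowda identified the nondegeneracy of a solution of a variational inequality over a polyhedron with the Fréchet differentiability of a projection, and asked whether error bounds can be derived from this differentiability. We show that they can, for monotone affine problems over any slice of a hyperbolicity cone. Over such a set, differentiability of the projection implies nondegeneracy, and a Lipschitzian error bound holds near every nondegenerate solution, isolated or not. When the problem is strictly feasible and the set contains no line, a nondegenerate solution exists if and only if the central path is differentiable at its end point, and the path is then analytic there. For degenerate problems we extend Sturm's theorem on linear matrix inequalities: a consistent linear system over a hyperbolicity cone of degree $d$, or over its dual, has on bounded sets an error bound with exponent $2^{1-d}$, whatever the dimension. This exponent is best possible.

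**Key Words.** *Nondegenerate solution, hyperbolic polynomial, affine variational inequality, error bound, central path.*

**AMS subject classifications.** 90C33, 90C25, 90C31

## 1 Introduction

For monotone affine problems over polyhedra, nondegeneracy (strict complementarity) is closely tied to error bounds and to interior-point methods. Mangasarian [18] showed that a nondegenerate solution of a monotone linear complementarity problem makes the gap function an error bound. Ferris and Pang [6] extended this to affine variational inequalities and proved the converse. Monteiro and Wright [19] showed that the absence of such a solution slows down interior-point methods. Sznajder and Gowda [27] proved that, over a polyhedron, nondegeneracy is the same as Fréchet differentiability of the projection at the corresponding point; see [12] for polyhedral functions. In their last section they asked whether error bounds can be obtained from differentiability itself.

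The question makes sense for any closed convex set, and in that generality the answer is negative (Examples 1 and 3 below). Positive results are known for semidefinite problems. Sturm [26] proved that a consistent linear matrix inequality of order $d$ has an error bound with exponent $2^{1-d}$, and Lourenço [16] extended this to symmetric cones. Strict complementarity gives quadratic growth [5], [26] and local linear convergence of the alternating direction method [14]. It also governs the smoothness of the central path at its end point [8], [11], [22]. Differentiability of projections onto cone reducible sets is treated in [25].

Polyhedral, symmetric, and spectrahedral cones are all hyperbolicity cones [7], [9], [23], and much less is known for this larger class. Lourenço, Roshchina, and Saunderson [17] proved that these cones are amenable. This gives a Lipschitzian bound within the span of a face, but no rate at which nearly feasible points approach that span. General semialgebraic estimates, such as those of [3], have exponents that deteriorate with the number of variables. The local analysis of interior-point methods by Nesterov and Tunçel [20] uses assumptions that include a unique, sharp solution. Moreover, according to a recent preprint [21], some hyperbolicity cones are not even projections of spectrahedra, which rules out a general reduction to the semidefinite case. We do not use that result.

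In this article we answer the question of Sznajder and Gowda for monotone affine problems over slices of hyperbolicity cones. Section 4 shows that differentiability of the projection implies nondegeneracy. Section 5 shows that a nondegenerate solution yields a local Lipschitzian error bound, and quadratic growth of the gap function on bounded sets. In Section 6, for strictly feasible problems over sets without lines, we characterize the existence of a nondegenerate solution by a bound of Ferris–Pang type and by differentiability of the central path. In Section 7 we drop nondegeneracy and prove Sturm's bound, with the same worst-case exponent, for all hyperbolicity cones and their duals.

Our main tool is the Helton–Vinnikov theorem, which represents any *two* vectors by symmetric matrices. Its use for transferring matrix inequalities is well known, see e.g. [10]. The difficulty is that the matrices change with the vectors, whereas an error bound measures the distance to a fixed set. We overcome this in two ways. In Section 3 we show that the sizes of certain matrix blocks are equivalent to fixed seminorms. In Section 7 we read off, from the shape of the set of nearly feasible points, a subspace on which the polynomial vanishes.

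## 2 Preliminaries

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the data and on points or bounded sets that have been fixed. We write $a\asymp b$ when $ca\le b\le Ca$. The projection onto a closed convex set $S$ is $\Pi_S$, and the dual of a cone $S$ is $S^*$.

A homogeneous polynomial $p$ of degree $d$ on a Euclidean space $V$ is *hyperbolic* in the direction $e$ if $p(e)>0$ and, for every $x$, the polynomial $t\mapsto p(te-x)$ has only real roots. These roots $\lambda_1(x)\le\dots\le\lambda_d(x)$ are the *eigenvalues* of $x$, and $p(x)=p(e)\prod_i\lambda_i(x)$. The number of zero eigenvalues is the *multiplicity* of $x$. The set
$$\Lambda=\{x:\lambda_1(x)\ge0\}$$
is a *hyperbolicity cone of degree $d$*. For $d=0$, which occurs only in auxiliary constructions, we put $\Lambda=V$. We use two known theorems.

**(G)** (Gårding [7].) $\Lambda$ is a closed convex cone with interior $\{\lambda_1>0\}$. The polynomial $p$ is hyperbolic in the direction of every interior point, with the same cone.

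**(HV)** (Helton and Vinnikov [13]; Lewis, Parrilo, and Ramana [15].) For any $x,h\in V$ there are real symmetric $d\times d$ matrices $X,H$ such that
$$p(\alpha x+\beta h+\gamma e)=p(e)\det(\alpha X+\beta H+\gamma I)\quad\text{for all }\alpha,\beta,\gamma .$$

By (HV) and Weyl's inequalities, $\lambda_1$ is concave, $\max_i|\lambda_i|$ is a seminorm, each $\lambda_i$ is Lipschitzian, and $x-y\in\Lambda$ implies $\lambda_i(x)\ge\lambda_i(y)$ for all $i$.

We also recall two facts about semialgebraic functions of $\varepsilon\downarrow0$ [2]. A bounded one has a limit, and a positive one is asymptotic to $c\varepsilon^a$ with $a$ rational.

**Definition 1** *A set $\mathcal K\subseteq\mathbb R^n$ is a hyperbolic set of degree $d$ if $\mathcal K=\{x:(x,1)\in\Lambda\}$, where $\Lambda\subseteq\mathbb R^{n+1}$ is a hyperbolicity cone of degree $d\ge1$ with a direction of the form $e=(x^\circ,1)$.*

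We write $\hat x=(x,1)$, $p(x)=p(\hat x)$, and $\lambda_i(x)=\lambda_i(\hat x)$. Hyperbolicity cones are hyperbolic sets, as are polyhedra and spectrahedra with interior points. Since faces of hyperbolicity cones are hyperbolicity cones [17], every nonempty affine slice of such a cone is a hyperbolic set within its affine hull.

For a point $x$ of a closed convex set $\mathcal K$, let $T$ be the tangent cone and $\mathcal N_{\mathcal K}(x)=-T^*$ the normal cone. We associate with $x$ the subspaces
$$W:=T\cap(-T),\qquad E:=\{h:x\pm th\in\mathcal K\text{ for some }t>0\}\subseteq W .$$
The cone $T^*$ spans $W^\perp$.

The point $x$ solves the variational inequality VI$(\phi,\mathcal K)$ if $\phi(x)\in T^*$. It is a *nondegenerate* solution if $\phi(x)\in\operatorname{ri}T^*$, that is, if in addition $\langle\phi(x),h\rangle>0$ for all $h\in T\setminus W$.

When $\phi(x)=Mx+q$ we write AVI$(M,q,\mathcal K)$ and denote the solution set by SOL. The problem is *monotone* if $M$ is positive semidefinite, not necessarily symmetric. Its natural residual and gap function are
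$$f(x):=x-\Pi_{\mathcal K}(x-Mx-q),\qquad \operatorname{gap}(x):=\sup_{y\in\mathcal K}\langle Mx+q,x-y\rangle .$$
Given $x$, put $y=x-f(x)$, $\nu=f(x)-Mx-q$, and $r=(I-M)f(x)$. Then
$$y\in\mathcal K,\qquad \nu\in\mathcal N_{\mathcal K}(y),\qquad r=My+q+\nu,\qquad \|x-y\|+\|r\|\le C\|f(x)\| . \tag{1}$$

## 3 Hyperbolic sets near a point

The next proposition says that a hyperbolicity cone curves exactly to second order along those directions of $W$ that are not in $E$. For points of multiplicity one, compare Renegar [23]. Part (a) is classical [1].

**Proposition 1** *Let $x\in\Lambda$ have multiplicity $m$, and let $s:=\lambda_1+\dots+\lambda_m$.*

*(a) $T$ is a hyperbolicity cone of degree $m$ with direction $e$.*

*(b) $s$ is analytic near $x$. Its derivative $\ell$ at $x$ satisfies $\ell(h)\asymp\operatorname{dist}(h,W)$ for $h\in T$.*

*(c) If $x+h\in\Lambda$, then $s(x+h)\le\ell(h)$ and $\operatorname{dist}(h,E)^2\le C(1+\|h\|)\,\ell(h)$.*

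*(d) $x+h+C\operatorname{dist}(h,E)^2e\in\Lambda$ for all small $h\in T$.*

*(e) $|p(x+h)|\le C\big(\operatorname{dist}(h,W)+\operatorname{dist}(h,E)^2\big)^m$ for all small $h$.*

**Proof.** The case $m=0$ is trivial. For each $h$, choose matrices as in (HV). After an orthogonal change of basis,
$$X=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{bmatrix},$$
where $D$ is the diagonal matrix of the positive eigenvalues of $x$. Thus $D$ does not depend on $h$, and $\|H\|\le C\|h\|$.

Let $p_x(h)$ be the coefficient of $t^m$ in $p(x+th)$. It is a homogeneous polynomial of degree $m$, and
$$p_x(h+\gamma e)=p(e)\det D\,\det(H_{22}+\gamma I).$$
Hence $p_x$ is hyperbolic in the direction $e$, and the eigenvalues of $h$ with respect to $p_x$ are those of $H_{22}$. Its cone is $T'=\{h:H_{22}\succeq0\}$, and $\|H_{22}\|$ is a seminorm of $h$ with kernel $W':=T'\cap(-T')$.

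Near $x$, the $m$ smallest eigenvalues are separated from the others. Their sum $s$ is therefore given by a contour integral and is analytic. The second order perturbation formula for the pencil $X+tH$ gives
$$s(x+th)=t\operatorname{tr}H_{22}-t^2\operatorname{tr}(H_{21}D^{-1}H_{12})+O(t^3).$$
Comparing with the Taylor expansion of $s$, we see that $\ell(h)=\operatorname{tr}H_{22}$, and that $Q(h):=\operatorname{tr}(H_{21}D^{-1}H_{12})$ is a positive semidefinite *quadratic form in $h$*, however the matrices were chosen.

Now $X\pm tH\succeq0$ for some $t>0$ if and only if $H_{22}=0$ and $H_{12}=0$. So the seminorm $\sqrt{Q(h)}+\|H_{22}\|$ has kernel $E$. Since $Q(h)\asymp\|H_{12}\|^2$ and seminorms with the same kernel are equivalent,
$$\|H_{22}\|\asymp\operatorname{dist}(h,W'),\qquad \|H_{12}\|+\|H_{22}\|\asymp\operatorname{dist}(h,E). \tag{2}$$

If $h\in T'$ is small, a Schur complement shows that $X+H+\gamma I\succeq0$ for $\gamma\ge C\|H_{12}\|^2$. By (2), this proves (d) with $T'$ in place of $T$, and hence $T'\subseteq T$. Conversely, $x+h\in\Lambda$ implies $H_{22}\succeq0$, so $T\subseteq T'$. Thus $T'=T$ and $W'=W$, which gives (a) and (d). Since $\operatorname{tr}H_{22}\asymp\|H_{22}\|$ on $T$, we also have (b).

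If $X+H\succeq0$, then $\|H_{12}\|^2\le\|D+H_{11}\|\,\|H_{22}\|$. Also, the sum of the $m$ smallest eigenvalues of $X+H$ is at most $\operatorname{tr}H_{22}$. These facts and (2) give (c). Finally, (e) follows from (2) and
$$\det(X+H)=\det(D+H_{11})\det\big(H_{22}-H_{21}(D+H_{11})^{-1}H_{12}\big).\qquad\blacksquare$$

**Proposition 2** *Let $x$ be a point of multiplicity $m$ in a hyperbolic set $\mathcal K$. Then $T$ is a hyperbolicity cone of degree $m$, and statements (b), (c), (e) above hold with $\mathcal K$ in place of $\Lambda$. Moreover,*
$$\operatorname{dist}(x+h,\mathcal K)\le C\operatorname{dist}(h,E)^2\quad\text{for all small }h\in T, \tag{3}$$
*and, for all small $z\in E$ and all $w$ in a given bounded set,*
$$\sup_{y\in\mathcal K}\langle w,x+z-y\rangle\ge c\operatorname{dist}(w,T^*)^2 . \tag{4}$$

**Proof.** Apply Proposition 1 at $\hat x$ to directions $(h,0)$. If $\hat x+(h,0)+\gamma e\in\Lambda$ with $\gamma\ge0$, then $(x+h+\gamma x^\circ)/(1+\gamma)\in\mathcal K$. Together with (d), this shows that $T$, $W$, $E$ are the sections by $\mathbb R^n\times\{0\}$ of the corresponding sets for $\Lambda$. Statements (b), (c), (e) and (3) follow by the equivalence of seminorms with equal kernels. The vector $e-\hat x=(x^\circ-x,0)$ is interior to the tangent cone of $\Lambda$ at $\hat x$. By (a) and (G), $T$ is a hyperbolicity cone of degree $m$.

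For (4), let $\|w\|\le\rho$ and $\delta:=\operatorname{dist}(w,T^*)$. There is an $h\in T$ with $\|h\|\le1$ and $\langle w,h\rangle=-\delta$. By (3), for small $t>0$ some $y\in\mathcal K$ lies within $Ct^2$ of $x+z+th$. The supremum is thus at least $t\delta-C\rho t^2$. We take $t=\delta/(2C\rho)$, which is small enough once $C$ is large. ■

From (b), a solution $x$ of VI$(\phi,\mathcal K)$ is nondegenerate if and only if, for some $c>0$,
$$\langle\phi(x),h\rangle\ge c\,\ell(h)\quad\text{for all }h\in T. \tag{5}$$

## 4 Differentiability and nondegeneracy

In the terminology of [27], the hypothesis of the next theorem says that $x^*$ is a $g$-nondegenerate zero of the natural residual, where $g(x,y)=x-\Pi_{\mathcal K}(x-y)$. No assumption on $\phi$ is needed.

**Theorem 1** *Let $\mathcal K$ be a hyperbolic set and let $x^*$ solve* VI$(\phi,\mathcal K)$. *If $\Pi_{\mathcal K}$ is Fréchet differentiable at $x^*-\phi(x^*)$, then $x^*$ is nondegenerate.*

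**Proof.** Put $w=\phi(x^*)$ and $u=x^*-w$, so that $\Pi_{\mathcal K}(u)=x^*$. Let $A$ be the derivative at $u$. Its range is a subspace contained in $T$, and hence in $W$.

Suppose $x^*$ is degenerate. Then there is an $h\in T\setminus W$ with $\langle w,h\rangle=0$. After subtracting its component in $W$ and scaling, we may assume $h\perp W$ and $\|h\|=1$. Since $\Pi_{\mathcal K}$ is firmly nonexpansive, $\|Ah\|^2\le\langle Ah,h\rangle=0$. Thus, for each fixed $\alpha>0$,
$$\pi_t:=\Pi_{\mathcal K}(u+t\alpha h)=x^*+o(t).$$
By (3) there are points $y_t=x^*+th+O(t^2)$ in $\mathcal K$. The projection inequality gives
$$0\ge\langle u+t\alpha h-\pi_t,\,y_t-\pi_t\rangle=-\langle w,y_t-x^*\rangle+\langle w,\pi_t-x^*\rangle+\alpha t^2+o(t^2).$$
The first term on the right is at least $-Ct^2$, with $C$ independent of $\alpha$. The second is nonnegative. Taking $\alpha>C$ gives a contradiction. ■

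**Example 1.** The theorem fails for general convex sets. Let $\mathcal K=\{x:x_2\ge x_1^++|x_1|^{3/2}\}$ and $u^*=(0,-1)$. Then $\Pi_{\mathcal K}(u)=O(\|u-u^*\|^2)$, so the projection is differentiable at $u^*$. However, $u^*$ lies on the boundary of $\mathcal N_{\mathcal K}(0)$, which is generated by $(0,-1)$ and $(1,-1)$.

**Example 2.** The converse fails even for spectrahedra. For $\mathcal K=\{x:x_3\ge x_1^2,\ x_3\ge x_2^2\}$, the normal cone at $0$ is the ray through $u^*=(0,0,-1)$. The directional derivatives of $\Pi_{\mathcal K}$ at $u^*$ along $(1,0,0)$, $(0,1,0)$, and $(1,1,0)$ are $(\frac13,0,0)$, $(0,\frac13,0)$, and $(\frac12,\frac12,0)$, which are not additive. Corollary 2 gives a differentiability property that is equivalent to nondegeneracy.

## 5 Error bounds in the presence of a nondegenerate solution

**Theorem 2** *Let $\mathcal K$ be a hyperbolic set and let $x^*$ be a nondegenerate solution of a monotone* AVI$(M,q,\mathcal K)$. *Then*

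*(i) $\operatorname{dist}(x,\mathrm{SOL})\le C\|f(x)\|$ for all $x$ near $x^*$;*

*(ii) on each bounded subset of $\mathcal K$, $\operatorname{dist}(x,\mathrm{SOL})^2\le C\operatorname{gap}(x)$.*

**Proof.** Take $T,W,E,\ell$ at $x^*$, put $w^*=Mx^*+q$, and define
$$Z:=\{z\in E:Mz\perp W\}.$$
By linear algebra,
$$\operatorname{dist}(h,Z)\le C\big(\operatorname{dist}(h,E)+\|\Pi_WMh\|\big)\quad\text{for all }h. \tag{6}$$
Since vectors of $T^*$ are orthogonal to $Z$, we also have
$$z\in Z,\quad x^*+z\in\mathcal K,\quad w^*+Mz\in T^*\quad\Longrightarrow\quad x^*+z\in\mathrm{SOL}. \tag{7}$$
For small $z\in Z$ we have $x^*+z\in\mathcal K$. By (5) and Proposition 1(b), we also have $\langle w^*+Mz,h\rangle\ge c\,\ell(h)$ on $T$, with $c$ independent of $z$. In particular, $x^*+z$ is a solution.

(i) For $x$ near $x^*$, take $y,\nu,r$ as in (1). Write $y=x^*+z+h$ with $z\in Z$ and $h\perp Z$. Then $z$ is small, $h\in T$, and
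$$\langle r,h\rangle=\langle Mh,h\rangle+\langle w^*+Mz,h\rangle+\langle\nu,h\rangle .$$
The first term is nonnegative. The second is at least $c\,\ell(h)=c\,\ell(z+h)$, and hence at least $c\operatorname{dist}(h,E)^2$ by Proposition 1(c). The third equals $\sup_{y'\in\mathcal K}\langle-\nu,x^*+z-y'\rangle$. By (4) and $T^*\subseteq W^\perp$, it is at least $c\|\Pi_W\nu\|^2$. Since $\Pi_WMh=\Pi_W(r-\nu)$, inequality (6) yields
$$\|h\|^2\le C\big(\|r\|\,\|h\|+\|r\|^2\big).$$
Hence
$$\operatorname{dist}(y,\mathrm{SOL})\le\|h\|\le C\|r\|, \tag{8}$$
and (i) follows from (1).

(ii) Let $x$ lie in a bounded subset of $\mathcal K$, and put $h=x-x^*$ and $w=Mx+q$. Then
$$\operatorname{gap}(x)=\langle Mh,h\rangle+\langle w^*,h\rangle+\sup_{y\in\mathcal K}\langle w,x^*-y\rangle .$$
Note that $\|\Pi_WMh\|=\|\Pi_Ww\|\le\operatorname{dist}(w,T^*)$. From (4), (5), (6) and Proposition 1(c) we get
$$\ell(h)+\operatorname{dist}(w,T^*)^2+\operatorname{dist}(h,Z)^2\le C\operatorname{gap}(x). \tag{9}$$

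Let $\delta=\sqrt{\operatorname{gap}(x)}$, which we may assume small, and let $z=\Pi_Zh$. By (9), $\|h-z\|\le C\delta$. Consequently $\lambda_1(x^*+z)\ge-C\delta$, and the vector $w^*+Mz\in W^\perp$ lies within $C\delta$ of $T^*$.

Put $\theta=1-C'\delta$ with $C'$ a large constant. Since $T^*$ contains a ball of $W^\perp$ around $w^*$, we have $w^*+\theta Mz\in T^*$. Next, represent $\hat x^*$ and $(z,0)$ by matrices as in Proposition 1. As $z\in E$, only the block $H_{11}$ can be nonzero, and $D+H_{11}\succeq-C\delta I$. Therefore
$$D+\theta H_{11}=(1-\theta)D+\theta(D+H_{11})\succeq0,$$
which means that $x^*+\theta z\in\mathcal K$. By (7) this point is a solution, and it lies within $C\delta$ of $x$. ■

Combining Theorems 1 and 2, we obtain error bounds from differentiability at a single point.

**Corollary 1** *Let $x^*$ solve a monotone* AVI$(M,q,\mathcal K)$ *over a hyperbolic set. If $\Pi_{\mathcal K}$ is Fréchet differentiable at $x^*-Mx^*-q$, then both bounds of Theorem 2 hold.*

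The exponent 2 in (ii) cannot be lowered, as a linear objective on a disc shows.

**Example 3.** Let $\mathcal K=\{x:x_2\ge x_1^4\}$, $M=0$, and $q=(0,1)$. The only solution is $0$. It is nondegenerate, and $\Pi_{\mathcal K}$ is smooth near $-q$. Nevertheless $f(t,t^4)=O(t^3)$. Thus Theorem 2 and Corollary 1 fail for general convex semialgebraic sets.

**Example 4.** The distinction made in [27] between differentiability of $f$ and of $\Pi_{\mathcal K}$ matters here. Take the spectrahedron $\mathcal K=\{x:x_2\ge x_1^2,\ x_3\ge x_2^2\}$, with $M=\operatorname{diag}(0,1,0)$ and $q=(0,0,1)$. Near the only solution $0$ we have $f(x)=x-(y,y^2,y^4)$, where $y$ minimizes $(y-x_1)^2+y^4+(y^4+1-x_3)^2$. So $f$ is smooth there, but $f(t,t^2,t^4)=O(t^3)$.

## 6 Existence of nondegenerate solutions

Throughout this section, $\mathcal K$ is a hyperbolic set of degree $d$ that contains no line. The problem AVI$(M,q,\mathcal K)$ is monotone and *strictly feasible*: there is an $x^1\in\mathcal K$ with $\langle Mx^1+q,h\rangle>0$ for every nonzero recession direction $h$ of $\mathcal K$. Strict feasibility is automatic when $\mathcal K$ is compact.

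We use the barrier $\beta=-\log p$ on $\operatorname{int}\mathcal K$, introduced by Güler [9]. For $x\in\operatorname{int}\mathcal K$ and any $y$, let $\alpha_1,\dots,\alpha_d$ be the eigenvalues of $\hat y$ in the direction $\hat x$. By (G), they are all nonnegative exactly when $y\in\mathcal K$. From $p(x+t(y-x))=p(x)\prod_i(1+t(\alpha_i-1))$ we get
$$\langle\nabla\beta(x),y-x\rangle=d-\sum_i\alpha_i,\qquad \langle\nabla^2\beta(x)(y-x),y-x\rangle=\sum_i(\alpha_i-1)^2. \tag{10}$$
In particular,
$$\langle\nabla^2\beta(x)k,k\rangle<1\quad\Longrightarrow\quad x+k\in\mathcal K. \tag{11}$$
As $\mathcal K$ contains no line, $\nabla^2\beta$ is positive definite.

The *central path* consists of the solutions $x(\mu)\in\operatorname{int}\mathcal K$ of
$$Mx+q+\mu\nabla\beta(x)=0,\qquad\mu>0. \tag{12}$$
To see that it exists, note that the left side is a maximal monotone operator. After adding $\eta(x-x^1)$ with $\eta>0$, it has a zero by Minty's theorem ([24], Chapter 12). By (10) and monotonicity, this zero lies in the bounded set
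$$\{x\in\mathcal K:\langle Mx^1+q,x-x^1\rangle\le\mu d\}.$$
Letting $\eta\downarrow0$, we obtain a solution of (12) in the same set. It is unique by strict monotonicity. Being semialgebraic and bounded for $\mu\le1$, the path has a limit $x(0)$.

Put $w(\mu)=Mx(\mu)+q$. For $y\in\mathcal K$, (10) gives
$$\alpha(y,\mu):=d+\frac1\mu\langle w(\mu),y-x(\mu)\rangle=\sum_i\alpha_i\ge\max_i\alpha_i\ge0 .$$
It follows that $\operatorname{gap}(x(\mu))\le\mu d$, so $x(0)\in\mathrm{SOL}$. It also follows that $\alpha(y,\mu)\hat x(\mu)-\hat y\in\Lambda$, whence
$$\lambda_i(y)\le\alpha(y,\mu)\,\lambda_i(x(\mu))\quad\text{for all }i\text{ and all }y\in\mathcal K. \tag{13}$$
If $y\in\mathrm{SOL}$, monotonicity gives $\alpha(y,\mu)\le d$. So $x(0)$ has the least multiplicity among all solutions. We call this multiplicity $m$ and put $s=\lambda_1+\dots+\lambda_m$. Thus $s$ is the sum of the eigenvalues that vanish on the whole solution set.

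**Theorem 3** *Let $\mathcal K$ be a hyperbolic set containing no line, and let* AVI$(M,q,\mathcal K)$ *be monotone and strictly feasible. Then the following are equivalent.*

*(a) There is a nondegenerate solution.*

*(b) $s(x)\le C\operatorname{gap}(x)$ for all $x\in\mathcal K$.*

*(c) $x(0)$ is a nondegenerate solution.*

*(d) $x(\mu)$ extends analytically to a neighborhood of $\mu=0$.*

*(e) $x(\mu)$ is differentiable from the right at $\mu=0$.*

*(f) $\liminf_{\mu\downarrow0}\|x(\mu)-x(0)\|/\sqrt\mu=0$.*

**Proof.** The implications $(c)\Rightarrow(a)$ and $(d)\Rightarrow(e)\Rightarrow(f)$ are clear.

$(a)\Rightarrow(b)$. Let $\bar x$ be a nondegenerate solution and take $\ell$ at $\bar x$. Its multiplicity is at least $m$. By monotonicity, (5), and Proposition 1(c),
$$\operatorname{gap}(x)\ge\langle M\bar x+q,x-\bar x\rangle\ge c\,\ell(x-\bar x)\ge c\,s(x).$$

In the rest of the proof, $x^*=x(0)$, $w^*=w(0)$, and $T,W,E,\ell$ are taken at $x^*$. For $h\in T$, (3) provides points $y_t=x^*+th+O(t^2)$ in $\mathcal K$, and $s(y_t)=t\ell(h)+O(t^2)$.

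$(b)\Rightarrow(c)$. By (b), $s(x(\mu))\le C\mu$. So (13) gives $s(y)\le C\big(\mu d+\langle w(\mu),y-x(\mu)\rangle\big)$ for $y\in\mathcal K$. In the limit, $s(y)\le C\langle w^*,y-x^*\rangle$. Taking $y=y_t$ and letting $t\downarrow0$, we obtain (5).

$(f)\Rightarrow(c)$. If $x^*$ is degenerate, choose $h\in T$ with $\langle w^*,h\rangle=0$ and $\ell(h)>0$. Put $t=\sqrt\mu$, and let $\mu\downarrow0$ along a sequence on which $x(\mu)-x^*=o(t)$. Then
$$\langle w(\mu),y_t-x(\mu)\rangle=\langle w^*,y_t-x^*\rangle-\langle w^*,x(\mu)-x^*\rangle+o(t^2)\le Ct^2 ,$$
so $\alpha(y_t,\mu)$ is bounded. By (13), $s(y_t)\le Cs(x(\mu))=o(t)$. This contradicts $\ell(h)>0$.

$(c)\Rightarrow(d)$. We rescale by powers of $\tau=\sqrt\mu$, as is done for semidefinite problems in [22], and proceed in four steps.

*Step 1: the rescaled equation.* Let $Z$ be as in the proof of Theorem 2. Write $\xi=\xi_0+\xi_1+\xi_2$ according to
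$$\mathbb R^n=Z\oplus(W\cap Z^\perp)\oplus W^\perp .$$
For $\tau\ne0$ define
$$S_\tau\xi=\xi_0+\tau\xi_1+\tau^2\xi_2,\qquad P(\xi,\tau)=\tau^{-2m}p(x^*+S_\tau\xi),\qquad M_\tau=\tau^{-2}S_\tau MS_\tau .$$
By Proposition 1(e), $P$ is bounded for small $\xi$ and $\tau$. The coefficients of the negative powers of $\tau$ therefore vanish, and $P$ is a polynomial.

For $z\in Z$ we have $\langle Mz,z\rangle=0$, so $M^tz=-Mz\perp W$. Hence the blocks $(0,0)$, $(0,1)$, $(1,0)$ of $M$ vanish. Thus $M_\tau$ is a polynomial in $\tau$, and it is positive semidefinite for all $\tau$. Since $w^*\in W^\perp$, the substitution $x=x^*+S_\tau\xi$, $\mu=\tau^2$ turns (12) into
$$w^*+M_\tau\xi-\nabla_\xi\log P(\xi,\tau)=0. \tag{14}$$

*Step 2: the rescaled path converges.* For $\tau>0$ let $\xi(\tau)=S_\tau^{-1}(x(\tau^2)-x^*)$. Since $\operatorname{gap}(x(\tau^2))\le d\tau^2$, estimate (9) and Proposition 1(b) show that $\xi(\tau)$ is bounded. Being semialgebraic, it has a limit $\bar\xi$, and $\bar\xi_0=0$. Taking $y=x^\circ$ in (13), we find a constant $c_0>0$ with
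$$\lambda_1(x(\tau^2))\ge c_0\tau^2 . \tag{15}$$
The $d-m$ largest eigenvalues are bounded away from zero near $x^*$, so $P(\bar\xi,0)>0$. Hence (14) is analytic near $(\bar\xi,0)$ and holds at that point.

*Step 3: the Jacobian is nonsingular.* The Jacobian of (14) with respect to $\xi$ at $(\bar\xi,0)$ is $M_0+B$, where
$$B=\lim_{\tau\downarrow0}S_\tau\nabla^2\beta(x(\tau^2))S_\tau$$
is symmetric and positive semidefinite. Suppose $(M_0+B)\zeta=0$. Then $\langle B\zeta,\zeta\rangle=0$, so $B\zeta=0$ and $M_0\zeta=0$. By (11), for each fixed real $t$ and all small $\tau>0$,
$$x^*+S_\tau(\xi(\tau)+t\zeta)\in\mathcal K .$$
We draw three conclusions by letting $\tau\downarrow0$.

First, $x^*+t\zeta_0\in\mathcal K$ for all $t$. As $\mathcal K$ contains no line, $\zeta_0=0$.

Second, since $\mathcal K-x^*\subseteq T=T+W$, we have $\bar\xi_2+t\zeta_2\in T$ for all $t$. So $\zeta_2\in W\cap W^\perp=\{0\}$.

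Third, Proposition 1(c), divided by $\tau^2$, gives $\operatorname{dist}(\bar\xi_1+t\zeta_1,E)^2\le C\ell(\bar\xi_2)$ for all $t$. So $\zeta_1\in E$.

Now $M_0\zeta=0$ says that $M\zeta_1$ is orthogonal to $W\cap Z^\perp$. It is also orthogonal to $Z$, by Step 1. Thus $\zeta_1\in Z$, and so $\zeta=0$.

By the analytic implicit function theorem, $\xi(\tau)$ extends to an analytic solution of (14) near $\tau=0$. Put $\tilde x(\tau)=x^*+S_\tau\xi(\tau)$.

*Step 4: $\tilde x$ is even.* Let $R$ be the reflection that changes the sign of $\xi_1$. Then $S_{-\tau}=S_\tau R$, so $P(R\xi,0)=P(\xi,0)$. We claim that $P(\cdot,0)>0$ on the segment $[\bar\xi,R\bar\xi]$, whose midpoint is $\bar\xi_2$.

By (15), $\hat x(\tau^2)-c_0\tau^2e\in\Lambda$. Subtract $\hat x^*$, discard the components in $W$, divide by $\tau^2$, and pass to the limit. This shows that $(\bar\xi_2,0)-c_0e$ is tangent to $\Lambda$ at $\hat x^*$. By Proposition 1(d),
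$$\lambda_1(x^*+\tau^2\bar\xi_2)\ge c_0\tau^2/2\quad\text{for small }\tau .$$
By concavity, the same lower bound holds on the segment from $x^*+\tau^2\bar\xi_2$ to $x(\tau^2)$. As in Step 2, it follows that $P(\cdot,0)>0$ on $[\bar\xi_2,\bar\xi]$. The claim follows by symmetry.

For small $\tau>0$, the polynomial $P(\cdot,\tau)$ is therefore positive on $[\xi(\tau),R\xi(-\tau)]$. In other words, $p>0$ on $[\tilde x(\tau),\tilde x(-\tau)]$. Since $p$ vanishes on the boundary of $\mathcal K$, we get $\tilde x(-\tau)\in\operatorname{int}\mathcal K$. This point solves (12) with $\mu=\tau^2$, so $\tilde x(-\tau)=\tilde x(\tau)$ by uniqueness. An even analytic function of $\tau$ is analytic in $\tau^2$, and (d) follows. ■

Let $\Pi_\mu(u)$ denote the minimizer of $\frac12\|x-u\|^2+\mu\beta(x)$, with $\Pi_0=\Pi_{\mathcal K}$. For the nonnegative orthant its components are $(u_i+\sqrt{u_i^2+4\mu})/2$. This smoothed projection restores the equivalence that was lost in Example 2, for an arbitrary map $\phi$.

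**Corollary 2** *Let $\mathcal K$ be a hyperbolic set containing no line. A solution $x^*$ of* VI$(\phi,\mathcal K)$ *is nondegenerate if and only if $\mu\mapsto\Pi_\mu(x^*-\phi(x^*))$ is differentiable from the right at $0$.*

**Proof.** Let $u=x^*-\phi(x^*)$. The problem AVI$(I,-u,\mathcal K)$ has the unique solution $x^*$, its map takes the value $\phi(x^*)$ there, and its central path is $\Pi_\mu(u)$. It is strictly feasible. Indeed, if $\mathcal K$ is unbounded, take $x^1=x^\circ+th_0$, where $t$ is large and $h_0$ is the point of least norm in a compact base of the recession cone. Now apply Theorem 3. ■

## 7 Error bounds for degenerate problems

The main result of this section requires neither nondegeneracy nor a constraint qualification.

**Theorem 4** *Let $\Lambda_1,\Lambda_2$ be hyperbolicity cones of degrees $d_1,d_2\ge1$, let $\mathcal P=\Lambda_1\times\Lambda_2^*$, and let $\mathcal A$ be an affine subspace that meets $\mathcal P$. Then, on each bounded set,*
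$$\operatorname{dist}(z,\mathcal P\cap\mathcal A)\le C\big(\operatorname{dist}(z,\mathcal P)+\operatorname{dist}(z,\mathcal A)\big)^{\gamma},\qquad\gamma=2^{\,2-d_1-d_2}.$$
*In particular, for a single hyperbolicity cone of degree $d$, or for its dual, the bound holds with $\gamma=2^{1-d}$.*

The last statement is obtained by taking $\mathbb R_+$ as the other factor. Sturm's example [26] for the cone of positive semidefinite $d\times d$ matrices shows that $2^{1-d}$ cannot be improved.

For the dual factor we use facial reduction [4], as Sturm does. For the primal factor we reduce the degree of the polynomial instead. We begin with two lemmas.

**Lemma 1** *Let $\Delta_\varepsilon$, $0<\varepsilon\le1$, be a nondecreasing semialgebraic family of compact convex sets in a Euclidean space $L$, each symmetric about $0$ and with nonempty interior. Then there are a basis $b_1,\dots,b_k$ of $L$ and numbers $a_i\ge0$ such that, for small $\varepsilon$,*
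$$cB_\varepsilon\subseteq\Delta_\varepsilon\subseteq CB_\varepsilon,\qquad B_\varepsilon:=\Big\{\sum_it_ib_i:|t_i|\le\varepsilon^{a_i}\Big\}.$$

**Proof.** The support function $N_\varepsilon$ of $\Delta_\varepsilon$ is a norm. For $u\ne0$, $N_\varepsilon(u)$ is asymptotic to a positive multiple of $\varepsilon^{a(u)}$, with $a(u)\ge0$ rational. The sets $\{u:N_\varepsilon(u)=O(\varepsilon^a)\}$ form a chain of subspaces. Choose a basis $u_1,\dots,u_k$ containing a basis of each of them, and put $a_i=a(u_i)$. Then every nonzero combination $u$ of basis vectors with a common exponent $a$ has $a(u)=a$.

For $\xi\in\mathbb R^k$, the limit
$$N(\xi):=\lim_{\varepsilon\downarrow0}N_\varepsilon\Big(\sum_i\xi_i\varepsilon^{-a_i}u_i\Big)$$
exists, because the expression is bounded and semialgebraic. It is a seminorm. Let $J=\operatorname{diag}(2^{-a_i})$. Replacing $\varepsilon$ by $\varepsilon/2$ and using $N_{\varepsilon/2}\le N_\varepsilon$, we get
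$$N(J\xi)=\lim_{\varepsilon\downarrow0}N_{\varepsilon/2}\Big(\sum_i\xi_i\varepsilon^{-a_i}u_i\Big)\le N(\xi).$$
So the kernel of $N$ is invariant under $J$. If it were nonzero, it would contain an eigenvector of $J$, which the choice of the basis excludes. Thus $N$ is a norm.

Pointwise convergence of norms is uniform on the unit sphere. Hence $N_\varepsilon(\sum_i\xi_iu_i)\asymp\sum_i|\xi_i|\varepsilon^{a_i}$ for small $\varepsilon$. The right side is the support function of $B_\varepsilon$ when $(b_i)$ is the basis dual to $(u_i)$. ■

**Lemma 2** *Let $\Lambda$ be the cone of a hyperbolic polynomial $p$, and let $L$ be a subspace that does not meet $\operatorname{int}\Lambda$. Then there is a subspace $L_0\subseteq L$ on which $p$ vanishes identically, such that*
$$\operatorname{dist}(x,L_0)\le C\sqrt{\operatorname{dist}(x,\Lambda)}\quad\text{for all }x\in L\text{ with }\|x\|\le1 .$$

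**Proof.** For $0<\varepsilon\le1$ put
$$\Omega_\varepsilon=\{x\in L:\|x\|\le1,\ \lambda_1(x)\ge-\varepsilon\},\qquad\Delta_\varepsilon=\Omega_\varepsilon-\Omega_\varepsilon .$$
We first show that
$$\min_i|\lambda_i(v)|\le C\sqrt\varepsilon\quad\text{for all }v\in\Delta_\varepsilon . \tag{16}$$
Write $v=x-x'$ with $x,x'\in\Omega_\varepsilon$, and represent $x,x'$ by matrices $X,X'$ as in (HV). Their span contains no positive definite matrix. By separation, there is a matrix $U\succeq0$ with $\operatorname{tr}U=1$ and $\operatorname{tr}XU=\operatorname{tr}X'U=0$. Since $0\preceq X+\varepsilon I\preceq CI$, we have, in the Frobenius norm,
$$\|(X+\varepsilon I)U^{1/2}\|_F^2\le C\operatorname{tr}\big((X+\varepsilon I)U\big)=C\varepsilon .$$
The same holds for $X'$, so $\|(X-X')U^{1/2}\|_F\le C\sqrt\varepsilon$. As $\|U^{1/2}\|_F=1$, this proves (16).

Each $\Omega_\varepsilon$ is a compact convex neighborhood of $0$ in $L$, so Lemma 1 applies to $\Delta_\varepsilon$. Let $L_0$ be the span of the $b_i$ with $a_i<\frac12$. For small $\varepsilon$ we have $\Omega_\varepsilon\subseteq\Delta_\varepsilon\subseteq CB_\varepsilon$, so every point of $\Omega_\varepsilon$ is within $C\sqrt\varepsilon$ of $L_0$. Since $\lambda_1(x)\ge-C\operatorname{dist}(x,\Lambda)$, the stated estimate follows.

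Finally, let $0\ne v\in L_0$, and let $a<\frac12$ be the largest exponent occurring in $L_0$. Then $c\varepsilon^av\in\Delta_\varepsilon$ for small $\varepsilon$. By (16), $\min_i|\lambda_i(v)|\le C\varepsilon^{1/2-a}$, which tends to zero. Hence $p(v)=0$. ■

**Proof of Theorem 4.** We allow degree zero and put $k=(d_1-1)^++(d_2-1)^+$. We prove, by induction on $d_1+d_2$, that for every subspace $L$,
$$\operatorname{dist}(z,\mathcal P\cap L)\le C\varepsilon^{2^{-k}}\quad\text{for }z\in L,\ \|z\|\le1,\text{ where }\varepsilon=\operatorname{dist}(z,\mathcal P). \tag{17}$$

Such a $z$ lies within $C\varepsilon$ of $L\cap\operatorname{span}\mathcal P$, so we may assume $L\subseteq\operatorname{span}\mathcal P$. If $L$ contains a point $z^0\in\operatorname{ri}\mathcal P$, then $z+C\varepsilon z^0\in\mathcal P\cap L$, and (17) holds. This covers $d_1=d_2=0$.

Otherwise, proper separation gives a vector $(u,x)\in\Lambda_1^*\times\Lambda_2$ that is orthogonal to $L$ but not to $\mathcal P$. We consider two cases.

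*Case (1): $x$ is not orthogonal to $\Lambda_2^*$.* Then $-x\notin\Lambda_2$, so $x$ has multiplicity less than $d_2$. By Proposition 1(a), the tangent cone $T$ of $\Lambda_2$ at $x$ is a hyperbolicity cone of degree less than $d_2$. Also $T^*=\Lambda_2^*\cap x^\perp$. With $\mathcal P'=\Lambda_1\times T^*$, we therefore have $\mathcal P'\cap L=\mathcal P\cap L$.

Let $(y_1,y_2)=\Pi_{\mathcal P}(z)$. Then
$$0\le\langle x,y_2\rangle\le\langle u,y_1\rangle+\langle x,y_2\rangle\le C\varepsilon .$$
By (4), applied to $\mathcal K=\Lambda_2$, we get $\operatorname{dist}(y_2,T^*)\le C\sqrt\varepsilon$. Hence $\operatorname{dist}(z,\mathcal P')\le C\sqrt\varepsilon$. If $d_2=1$, then $x$ is an interior point, so $\|y_2\|\le C\varepsilon$ and $\operatorname{dist}(z,\mathcal P')\le C\varepsilon$. In either event, the induction hypothesis for $\mathcal P'$ gives (17).

*Case (2): $x$ is orthogonal to $\Lambda_2^*$.* Then $u\ne0$. Since $L\subseteq\operatorname{span}\mathcal P$, the vector $u$ is orthogonal to the projection $L_1$ of $L$ on the first factor. Thus $L_1$ does not meet $\operatorname{int}\Lambda_1$. Let $p$ and $e$ define $\Lambda_1$, take $L_0\subseteq L_1$ from Lemma 2, and put
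$$L'=\{(z_1,z_2)\in L:z_1\in L_0\}.$$
Then $\mathcal P\cap L\subseteq L'$, and $z'=\Pi_{L'}(z)$ satisfies $\|z-z'\|\le C\sqrt\varepsilon$.

Since $p$ vanishes on $L_0$, the formula
$$\tilde p(v+te)=p(v+te)/t\qquad(v\in L_0)$$
defines a polynomial of degree $d_1-1$ on $L_0\oplus\mathbb Re$, hyperbolic in the direction $e$. Let $\tilde\Lambda$ be its cone and $\mathcal P'=\tilde\Lambda\times\Lambda_2^*$. The eigenvalues of $v\in L_0$ for $\tilde p$ are its eigenvalues for $p$ with one zero removed. Consequently,
$$\mathcal P'\cap L'=\mathcal P\cap L,\qquad\operatorname{dist}(z',\mathcal P')\le C\operatorname{dist}(z',\mathcal P)\le C\sqrt\varepsilon .$$
If $d_1=1$, the linear function $p$ vanishes on all of $L_1$. We then take $L_0=L_1$ and $z'=z$, and the bound is $C\varepsilon$. In either event, the induction hypothesis for $\mathcal P'$ and $L'$ gives (17).

To finish, take $L=\operatorname{span}\mathcal A$. For $z$ in a bounded set, let $\delta=\operatorname{dist}(z,\mathcal P)+\operatorname{dist}(z,\mathcal A)$. Since $\mathcal P\cap\mathcal A\ne\emptyset$, we may assume that $\delta$ is small. Projecting on $L$, scaling, and using (17), we find $\bar z\in\mathcal P\cap L$ within $C\delta^\gamma$ of $z$. If $\mathcal A=L$, we are done. Otherwise $\mathcal A=\{v\in L:\langle a,v\rangle=1\}$ for some $a$. Then $\langle a,\bar z\rangle=1+O(\delta^\gamma)$, and $\bar z/\langle a,\bar z\rangle$ is a point of $\mathcal P\cap\mathcal A$ within $C\delta^\gamma$ of $z$. ■

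**Corollary 3** *Let $\mathcal K$ be a hyperbolic set of degree $d$, and let* AVI$(M,q,\mathcal K)$ *be monotone and solvable. Then, on each bounded set,*
$$\operatorname{dist}(x,\mathrm{SOL})\le C\|f(x)\|^{\gamma},\qquad\gamma=2^{1-2d}.$$

**Proof.** Fix a solution $x^*$ with tangent cone $T$, and let $w^*=Mx^*+q$. Consider the system
$$(\hat y,w)\in\Lambda\times T^*,\quad w=My+q,\quad(M+M^t)(y-x^*)=0,\quad\langle w^*,y-x^*\rangle=0. \tag{18}$$
It is satisfied by $(\hat x^*,w^*)$. Every solution of it has $\langle w,y-x^*\rangle=0$ and $w\in T^*$, and hence $y\in\mathrm{SOL}$.

Given $x$ in a bounded set, take $y,\nu,r$ from (1) and put $h=y-x^*$. Then
$$\langle Mh,h\rangle+\langle w^*,h\rangle+\langle\nu,h\rangle=\langle r,h\rangle\le C\|f(x)\| .$$
The three terms on the left are nonnegative. The first is at least $c\|(M+M^t)h\|^2$, and by (4) the third is at least $c\operatorname{dist}(-\nu,T^*)^2$. Since $My+q=r-\nu$, the pair $(\hat y,My+q)$ satisfies (18) up to an error $C\|f(x)\|^{1/2}$. By Proposition 2, $T$ is a hyperbolicity cone of degree at most $d$. Theorem 4, whose proof also covers degree zero, gives the result. ■

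## 8 Miscellaneous remarks

When $\mathcal K$ is polyhedral, we have $W=E$, and the left side of (3) is zero. Hence (4) holds with the first power of the distance, and the proof of Theorem 2(ii) gives $\operatorname{dist}(x,\mathrm{SOL})\le C\operatorname{gap}(x)$ on bounded subsets of $\mathcal K$. Conversely, such a bound implies $s(x(\mu))\le C\mu$, which is all that the proof of $(b)\Rightarrow(c)$ in Theorem 3 uses. Under the assumptions of Section 6, and on bounded sets, we thus recover the equivalence of Ferris and Pang between this error bound and the existence of a nondegenerate solution. By Theorem 5 of [27], both are then equivalent to differentiability of the projection at $x^*-Mx^*-q$ for some solution $x^*$.

Theorem 2 has the usual algorithmic consequence. The proximal point iterates for a monotone AVI over a hyperbolic set, started near a nondegenerate solution, remain near it. Their distances $\delta_k$ to SOL satisfy $\delta_{k+1}^2+\|x^{k+1}-x^k\|^2\le\delta_k^2$. By (8), also $\delta_{k+1}\le C\|x^{k+1}-x^k\|$. So $\delta_k$ tends to zero at a linear rate.

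The constants in Section 7 come from limiting arguments, and we have not estimated them. We do not know the best exponent in Corollary 3.
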